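# Short certificates and shallow computation trees for univariate polynomial semi-infinite programs with second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear semi-infinite programs with any number of second-order cone constraints, whose constraint functions are polynomials in one real index. Let $N$ be the number of coefficients, $M$ a bound on the coefficients and the variables, and $\gamma$ the tolerance. We show that such a problem can be solved by an algebraic computation tree whose depth is polynomial in $N$ and $\log\log(M/\gamma)$. No constraint qualification, uniqueness, strict complementarity or curvature condition is needed. The bound is nonuniform: it counts the arithmetic operations and comparisons made on the data, but not the cost of choosing them. For integer data, we also show that exact feasibility belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, and that every strictly feasible system has a solution given by a straight-line program of polynomial length. The main tool is a linear least-squares step that locates the nearly active indices whatever their order of contact.

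## 1 Introduction

A semi-infinite programming problem (SIP) has finitely many variables and one constraint for each point of an infinite index set. This paper concerns the linear SIP with second-order cone constraints (LSSIP)

$$
\begin{aligned}
\text{Minimize}\quad & c^\top x\\
\text{subject to}\quad & x\in\mathcal K,\quad a_i(t)^\top x-b_i(t)\ge 0\quad(\forall t\in[-1,1],\ i=1,\dots,m).
\end{aligned}\tag{1.1}
$$

Here $\mathcal K\subset\Re^n$ is a product of second-order cones (SOCs) $\mathcal K^k=\{(x_1,\tilde x)\in\Re\times\Re^{k-1}\mid x_1\ge\|\tilde x\|\}$. The functions $b_i$ and the components of $a_i$ are polynomials of degree at most $d$, where $d\ge1$. We write $N$ for the total number of coefficients, including zero ones. The class contains every SOC program, as well as Chebyshev approximation and filter design problems with polynomial data. For $d\ge4$, the semi-infinite constraints cannot in general be represented by finitely many SOCs [3, 7].

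The classical approaches to SIPs are discretization, exchange and local reduction [12]. Hayashi and Wu [11] extended the explicit exchange algorithm of Lai and Wu [13] to problems with an SOC constraint. They proved finite termination under uniqueness and uniform nondegeneracy assumptions on the iterates; see [19] for a later regularized method. Local reduction methods converge superlinearly, but they require the active indices to be nondegenerate minimizers of the constraint function [8].

Hayashi and Wu also point out why the simplex method is hard to extend to this setting. A solution of a linear program is described by a basis, a short discrete object from which it is recovered by linear algebra. An SOC produces a continuum of extreme points, and the pivoting methods proposed for SOC programs [10, 17] are not finite in general.

Two general complexity bounds apply to (1.1) when the coefficients and variables are bounded by $M$ and the tolerance is $\gamma$. The problem is a semidefinite program [18], so interior point methods solve it with $N^{O(1)}\log(M/\gamma)$ arithmetic operations. Renegar's algorithm [23] reduces the logarithm to $\log\log(M/\gamma)$, at a cost exponential in $n$. To decide feasibility exactly for integer data, $\log(M/\gamma)$ may have to be exponential in $n$, so both bounds become exponential. Exact semidefinite feasibility has certificates consisting of real numbers [21] and is at least as hard as the problem PosSLP [2, 25]. Whether its exponentially long solutions have short descriptions is a question raised in [20].

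The purpose of this paper is to give a substitute for a basis for problem (1.1). We show that every nearly central point can be recovered approximately from the data and a bit string of length polynomial in $N$ and $\log\log(M/\gamma)$. The recovery takes polynomially many arithmetic operations, and its success can be verified. This has two consequences.

* Problem (1.1), restricted to $\|x\|_\infty\le M$, is solved to tolerance $\gamma$ by an algebraic computation tree of depth polynomial in $N$ and $\log\log(M/\gamma)$. The tree also returns at most $d+1$ indices per constraint for which the finite relaxation certifies the answer (Theorem 4.1).
* For integer data, both feasibility and infeasibility of (1.1) have polynomial-length binary certificates that can be checked in polynomial time with a PosSLP oracle. Strictly feasible systems have solutions computed by short straight-line programs (Theorem 4.2).

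We know of no published result of either kind for polynomial semi-infinite constraints. The first result is nonuniform. Each branch of the tree is short, but we have no efficient rule for deciding which operation comes next, so we do not obtain a polynomial-time algorithm. The verification procedure in the second result is uniform.

The main difficulty is that a nearly optimal constraint function may resemble $(t-t_j)^k$ near an active index $t_j$, with $k>2$ and with $k$ changing from one scale to the next. We observe that, away from a few exceptional scales, the space of constraint functions is nearly invariant under dilation about the active indices. This condition is linear in the indices, and duality makes the resulting linear system well conditioned.

The step is related in spirit to deflation for singular equations [14]. Our count of exceptional scales adapts the crossover and singular value arguments used for linear programming in [1, 26]. The passage from short codes to shallow trees uses the halving principle [15], which was applied to decision trees in [9, 16] and to fixed points in [5]. Quasipolynomial and polynomial searches of a related type were recently found for sup-norm contractions and concurrent games [24, 27]. They work with a fixed set of coordinates, whereas our indices move, and we do not use them.

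In Section 2 we fix the model of computation and a standard form with its dual. In Section 3 we present the decoding algorithm and prove that short codes exist. Section 4 derives the complexity results, and Section 5 contains closing remarks.

## 2 Preliminaries

### 2.1 Model of computation

An *algebraic computation tree* starts from the data and the constants $0,1$. At each node it performs one of $+,-,\times,\div$ or branches on the sign of a computed number. A leaf returns computed numbers and discrete information. The *depth* is the length of the longest branch. A *straight-line program* is a computation without branching. PosSLP is the problem of deciding whether a division-free straight-line program with constants $0,1$ computes a positive integer. Divisions can be removed by carrying numerators and denominators separately [2].

Let $R\ge2$ be an integer range parameter. We use the following conventions.

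* An integer is *moderate* if its absolute value is at most $N^{O(1)}R$.
* A real number is *moderately bounded* if its absolute value is at most $2$ raised to a moderate power.
* A procedure is *cheap* if it is a uniform algorithm using $(N+\log R)^{O(1)}$ arithmetic operations, comparisons and bit operations.
* The letters $B,B',B_0,B_1,B_2$ denote quantities of size $N^{O(1)}$ that depend neither on $R$ nor on the data.

Moderate powers are cheap to compute by repeated squaring. Linear least-squares problems and tests of positive definiteness are also cheap. We need four known facts.

**(F1)** Given real polynomials $\pi\ne0$ and $g$ of degree at most $k$, the sign of $g$ at the $j$-th real zero of $\pi$ can be found with $k^{O(1)}$ operations [4, Chapter 10].

**(F2)** If all zeros of a monic polynomial of degree $k$ have modulus at most $2^R$, they can be approximated within $2^{-R}$ with $(k+\log R)^{O(1)}$ operations [22].

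**(F3)** A family of $s$ polynomials of degree at most $k$ in $N$ real variables realizes at most $(O(sk))^N$ sign vectors [4, Chapter 7].

**(F4)** Let a subset of $\Re$ be defined by a formula with at most two blocks of quantifiers. Suppose that the number of variables, the number of polynomials and their degrees are $N^{O(1)}$, and that the coefficients are integers of at most $\nu$ bits. Then every nonzero boundary point $\varrho$ of the set satisfies $|\log_2|\varrho||\le\nu\,2^{N^{O(1)}}$. This follows from quantifier elimination [4, Chapter 14] and Cauchy's root bound.

### 2.2 A standard form and its dual

Put $u(t):=(1+t^2)^d$ and $v(t):=(1,t,\dots,t^d)^\top$. Until Theorem 4.1 we work with the problem

$$
\begin{aligned}
\text{Minimize}\quad & f^\top y\\
\text{subject to}\quad & p_i(y;t):=u(t)+h_i(y;t)\ge0\quad(\forall t\in\Re,\ i=1,\dots,m),
\end{aligned}\tag{2.1}
$$

where $y\in\Re^n$, and $n,m,N$ now refer to (2.1).

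**Assumption A** *Each $h_i$ is linear in $y$ and has degree at most $2d$ in $t$. The list $h_1,\dots,h_m$ consists of pairs $\pm h$ and contains the pairs $\pm y_ku$ for $k=1,\dots,n$. All coefficients of $f$ and $h_i$ have absolute value at most $2^R$.*

This is only a normalization: in Section 4 we bring every bounded instance of (1.1) to this form. Under Assumption A, a feasible $y$ lies in $[-1,1]^n$ and satisfies $0\le p_i\le2u$.

A Hankel matrix $H_i$ of order $d+1$ defines a linear functional on polynomials of degree at most $2d$ by $H_i(v^\top Q_iv):=\langle H_i,Q_i\rangle$. Let $H^\circ$ be the Hankel matrix whose functional is $d+1$ times the mean of $g(\tan\phi)/u(\tan\phi)$ over $\phi\in[0,2\pi]$. It is positive definite and has rational entries of $N^{O(1)}$ bits. By rotational invariance, the reproducing kernel of the binary forms of degree $d$ is constant on the diagonal. Hence $v^\top(H^\circ)^{-1}v=u$.

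Let $\mathcal Q$ be the affine space of symmetric matrices $Q=\mathrm{diag}(Q_1,\dots,Q_m)$ such that, for some $y$, we have $v^\top Q_iv=p_i(y;\cdot)$ for all $i$. These matrices have order $J:=m(d+1)$, and $Q$ determines $y$. The matrix $Q^\circ$ with all blocks $(H^\circ)^{-1}$ belongs to $\mathcal Q$, with $y=0$.

For $\kappa>0$, a *$\kappa$-multiplier* is a positive definite matrix $H=\mathrm{diag}(H_1,\dots,H_m)$ with Hankel blocks such that

$$
\sum_{i=1}^m H_i(h_i(y;\cdot))=\kappa f^\top y\quad(\forall y\in\Re^n).\tag{2.2}
$$

It satisfies

$$
\langle H,Q\rangle=\langle H,Q^\circ\rangle+\kappa f^\top y\quad(\forall Q\in\mathcal Q).\tag{2.3}
$$

Its distance from the central path is measured by

$$
\delta(H):=\min_{Q\in\mathcal Q}\|I-H^{1/2}QH^{1/2}\|_F .
$$

The square of this norm is $\mathrm{tr}((I-HQ)^2)$, so $\delta(H)^2$ and the minimizer are cheap to compute. The next lemma is standard [6].

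**Lemma 2.1** *Let $H$ be a $\kappa$-multiplier with $\delta(H)<1$, and let $Q$ be the minimizer.*

(a) *$Q\succ0$, and $H^+:=2H-HQH$ is a $\kappa$-multiplier with $\delta(H^+)\le\delta(H)^2$.*

(b) *For $\varepsilon>0$, the matrix $(1+\varepsilon)H$ is a $(1+\varepsilon)\kappa$-multiplier, and $\delta((1+\varepsilon)H)\le(1+\varepsilon)\delta(H)+\varepsilon\sqrt J$.*

**Proof.** The eigenvalues $\lambda$ of $HQ$ lie in $(0,2)$, so $Q$ and $H^+$ are positive definite. By optimality, $H-HQH$ is orthogonal to the direction space of $\mathcal Q$. Therefore its blocks are Hankel and it satisfies (2.2) with right-hand side zero. The eigenvalues of $H^+Q$ are $1-(1-\lambda)^2$, which proves (a). Part (b) is the triangle inequality. ∎

Next we express a multiplier by finitely many indices. Let $\pi_i$ be the monic orthogonal polynomial of degree $d$ for $H_i$. Gauss quadrature at its $d$ real zeros has positive weights and is exact up to degree $2d-1$. Its error is $H_i(\pi_i^2)>0$ times the coefficient of $t^{2d}$, which we regard as a node at infinity.

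Number all nodes $j=1,\dots,J$ in a fixed order, and let $i(j)$ be the block of node $j$. For a finite node $t_j$, put $v_j:=v$. For a node at infinity, put $t_j:=0$ and $v_j(t):=t^dv(1/t)$. Then

$$
H_i=\sum_{j:\,i(j)=i}\mu_j\,v_j(t_j)v_j(t_j)^\top,\qquad\mu_j>0.\tag{2.4}
$$

**Lemma 2.2** *Let $H$ be a $\kappa$-multiplier with $\delta(H)\le1/2$, where $\kappa$ is moderately bounded. Let $Q$ be the minimizer, and put $g_j^*:=v_j^\top Q_{i(j)}v_j$. Then the following hold for $j=1,\dots,J$.*

(a) $|\mu_jg_j^*(t_j)-1|\le\delta(H)$.

(b) *The node $t_j$ and the coefficients of $g_j^*$ are moderately bounded. So are the reciprocals of $\min_tg_j^*(t)$ and of the coefficient of $t^{2d}$ in $g_j^*$.*

**Proof.** Consider the $d+1$ vectors $\sqrt{\mu_j}\,Q_i^{1/2}v_j(t_j)$ of block $i$. By (2.4), their Gram matrix has the same eigenvalues as $Q_i^{1/2}H_iQ_i^{1/2}$. Its diagonal entries are $\mu_jg_j^*(t_j)$, which proves (a).

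The point $y^*$ belonging to $Q$ is feasible. Hence $\langle H^\circ,Q_i\rangle\le2(d+1)$, and (2.3) gives $\langle H,Q^\circ\rangle\le2J+\kappa n2^R$. Thus $Q$ and $H$ are moderately bounded. Their inverses are too, because $Q^{-1}\preceq2H$ and $H^{-1}\preceq2Q$. This proves the statements on $g_j^*$. For a finite node, put $q:=\pi_i/(t-t_j)$. Orthogonality gives $t_j=H_i(tq^2)/H_i(q^2)$, so $|t_j|$ is at most the condition number of $H_i$. ∎

## 3 Recovering a multiplier from a short code

In this section, $\kappa$ and $1/\kappa$ are moderately bounded. We fix a $\kappa$-multiplier $H$ with $\delta(H)\le\delta_0:=1/(CJ)$, where $C$ is a sufficiently large absolute constant. We keep the notation of Section 2.2 and put $D:=2d$. Our aim is to reconstruct the nodes $t_j$ without writing down their digits.

Each node receives its own copy of its constraint polynomial. For $z=(y,y_0)\in\Re^{n+1}$ and $j\ge1$, let $P_j(z;t):=y_0u(t)+h_{i(j)}(y;t)$. For a node at infinity, we replace this polynomial by its reversal $t^DP_j(z;1/t)$. The objective is treated as one more node:

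$$
P_0(z;t):=y_0t-f^\top y,\qquad t_0:=f^\top y^*+1/\kappa,\qquad\mu_0:=\kappa .
$$

Let $D_0:=1$ and $D_j:=D$ for $j\ge1$. Let $\mathcal V$ be the space of tuples $g=(g_0,\dots,g_J)$ of polynomials with $\deg g_j\le D_j$. The subspace

$$
L:=\{(P_0(z;\cdot),\dots,P_J(z;\cdot))\mid z\in\Re^{n+1}\}
$$

has dimension $n+1$ and depends only on the data. The element of $L$ given by $z^*=(y^*,1)$ is $g^*=(g_0^*,\dots,g_J^*)$. Write

$$
g_j^*(t)=\sum_{k=0}^{D_j}c_{jk}(t-t_j)^k,\qquad w_j:=\mu_jc_{j0}.
$$

Then $w_0=1$, and $|w_j-1|\le\delta_0$ by Lemma 2.2. Moreover,

$$
\sum_{j=0}^J\mu_jP_j(z;t_j)=y_0\sum_{j=0}^Jw_j\quad(\forall z).\tag{3.1}
$$

Indeed, the terms with $j\ge1$ add up to $y_0\langle H,Q^\circ\rangle+\kappa f^\top y$. The term $j=0$ cancels $\kappa f^\top y$, and the factor of $y_0$ is found by setting $z=z^*$.

A *code* consists of a header and a list of instructions. The header contains moderate integers $s_0$ and $e_{jk}$ for $0\le j\le J$ and $1\le k\le D_j$. It also contains positive binary floating-point numbers $\hat\mu_j$ with moderate exponents. For a real *level* $s$, define

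$$
r_j(s):=\min_{1\le k\le D_j}\frac{s-e_{jk}}k,\qquad\rho_j(s):=2^{r_j(s)},\qquad\hat\rho_j(s):=2^{\lfloor r_j(s)\rfloor}.
$$

Let $k_j=k_j(s)$ be the least minimizer. The slopes of $r_j$ lie in $[1/D,1]$. For $\beta\in\Re^{J+1}$, define the operator $G_\beta$ on $\mathcal V$, at level $s$, by

$$
(G_\beta g)_j(t):=\frac1{k_j}(t-\beta_j)\,g_j'(t).
$$

It generates dilations about the points $\beta_j$, and it is affine in $\beta$.

**Algorithm 3.1** (Input: the data, $\kappa$ and a code.)

> **Step 0** Set $\alpha:=0\in\Re^{J+1}$ and $s:=s_0$.
>
> **Step 1** If no instruction remains, go to Step 3. If the next instruction is a vector $q\in\{\pm1\}^{J+1}$, set $\alpha_j:=\alpha_j+q_j\hat\rho_j(s)/2$ for all $j$, set $s:=s-1$, and repeat Step 1. If it is a moderate integer $s'<s$, go to Step 2.
>
> **Step 2** Use as coordinates of $g\in\mathcal V$ the coefficients of the polynomials $\hat\mu_jg_j(\alpha_j+\hat\rho_j(s)\tau)$ in $\tau$. Let $\hat\Pi$ be the orthogonal projector onto $L$ in these coordinates. Replace $\alpha$ by the minimizer $\beta$ of $\|(I-\hat\Pi)G_\beta\hat\Pi\|_F$. Set $s:=s'$ and return to Step 1.
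>
> **Step 3** Form the block diagonal matrix $W$ with $W_i:=\sum_{j\ge1:\,i(j)=i}\hat\mu_jv_j(\alpha_j)v_j(\alpha_j)^\top$. Among the block diagonal matrices with Hankel blocks that satisfy (2.2), return the matrix $H'$ that minimizes $\|W^{-1/2}(H'-W)W^{-1/2}\|_F$.

The algorithm stops with failure if $W$ is not positive definite or a minimizer is not unique. Both minimizations are linear least-squares problems. Hence the algorithm is cheap on codes of length $(N+\log R)^{O(1)}$.

We now fix the header. By Lemma 2.2, there is a moderate integer $F\ge1$ with $c_{jD_j}/c_{j0}\ge2^{1-F}$ for all $j$. Put

$$
e_{jk}:=\big\lceil\log_2\max\{|c_{jk}|/c_{j0},\,2^{-F}\}\big\rceil .
$$

Choose $\hat\mu_j$ with $|\hat\mu_jc_{j0}-1|\le\delta_0$, and choose $s_0\ge2$ with $\hat\rho_j(s_0)\ge|t_j|$ for all $j$. If $e_{jk}=-F$, then $e_{jk}<\min\{0,e_{jD_j}\}$, so $k$ is not a minimizer at any level $s\ge0$. Consequently,

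$$
2^{e_{jk}-1}<|c_{jk}|/c_{j0}\le2^{e_{jk}}\qquad\text{for }k=k_j(s),\ s\ge0.\tag{3.2}
$$

For the analysis we use coordinates centered at the true nodes. The *level-$s$ coordinates* of $g\in\mathcal V$ are the coefficients of

$$
g_j^{[s]}(\tau):=\frac{g_j(t_j+\rho_j(s)\tau)}{2^sc_{j0}}\qquad(j=0,\dots,J).
$$

Let $\|\cdot\|_s$ be the corresponding Euclidean norm, and let $\Pi$ be the orthogonal projector onto $L$ for this norm. For an operator $G$ on $\mathcal V$, put

$$
\operatorname{def}_s(G):=\|(I-\Pi)G\Pi\|_s .
$$

This is the operator norm of the induced map $L\to\mathcal V/L$. It measures how far $G$ is from preserving $L$. Write $\mathbf t:=(t_0,\dots,t_J)$.

The first lemma says that $G_{\mathbf t}$ nearly preserves $L$, except close to a few levels.

**Lemma 3.1** *There is a set $\Sigma\subset\Re$ of $N^{O(1)}$ points, containing $0$ and all breakpoints of the functions $r_j$, with the following property. If $\Delta(s):=\mathrm{dist}(s,\Sigma)>0$, then*

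$$
\operatorname{def}_s(G_{\mathbf t})\le D\,2^{-\Delta(s)/D^2}.
$$

**Proof.** The breakpoints divide $\Re$ into at most $(J+1)D+1$ open intervals, on each of which all $k_j$ are constant. Fix one such interval. There the coordinate $(j,k)$ of a fixed $g$ is a constant multiple of $2^{s(k/k_j-1)}$. We extend this formula to all real $s$.

In these coordinates, $G_{\mathbf t}$ is diagonal with entries $k/k_j$. These entries take at most $D^2$ positive values, and distinct values differ by at least $1/D^2$. For a positive value $\omega$, let $E_\omega$ be the coordinate projector onto the pairs $(j,k)$ with $k/k_j\ge\omega$. Then $G_{\mathbf t}$ is a nonnegative combination of the $E_\omega$, with coefficients summing to at most $D$.

Fix $E=E_\omega$. For $0\ne g\in L$, put

$$
\psi_s(g):=\frac{\|Eg\|_s^2}{\|(I-E)g\|_s^2}\in[0,\infty].
$$

For $s'\ge s$ we have $\psi_{s'}(g)\ge4^{(s'-s)/D^2}\psi_s(g)$. Let $\theta_1(s)\le\dots\le\theta_{n+1}(s)$ be the eigenvalues of $\Pi E\Pi$ on $L$. By the Courant–Fischer theorem, the ratios $\theta_l/(1-\theta_l)$ are the minimax values of $\psi_s$. They therefore satisfy the same growth inequality.

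The multiplicities of the eigenvalues $0$ and $1$ do not depend on $s$. Every other ratio is continuous, positive and finite, so it equals $1$ at exactly one level $s_l$. The growth inequality then gives

$$
\sqrt{\theta_l(1-\theta_l)}\le2^{-|s-s_l|/D^2}.
$$

Since $\Pi E(I-\Pi)E\Pi=\Pi E\Pi-(\Pi E\Pi)^2$, we have $\operatorname{def}_s(E)=\max_l\sqrt{\theta_l(1-\theta_l)}$. Let $\Sigma$ consist of $0$, the breakpoints, and all levels $s_l$ obtained from all intervals and all values $\omega$. Summing over $\omega$ proves the lemma. ∎

The second lemma says that no translation of the nodes nearly preserves $L$. This is where nonnegativity and duality enter. For $\eta\in\Re^{J+1}$, define $(Z_\eta g)_j:=\eta_j\rho_j(s)g_j'$. In level-$s$ coordinates, $Z_\eta$ acts on the $j$-th component as $\eta_j\,d/d\tau$.

**Lemma 3.2** *There is $B=N^{O(1)}$ such that, whenever $s\ge0$ and $\Delta(s)\ge B$,*

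$$
\operatorname{def}_s(Z_\eta)\ge2^{-B}\|\eta\|_\infty\quad(\forall\eta\in\Re^{J+1}).
$$

**Proof.** Put $\Delta:=\Delta(s)$ and $\zeta:=2^{-\Delta/D^2}$. We first describe $g^*$ at level $s$.

For $k\ge1$ with $k\ne k_j$, the function $(s'-e_{jk})/k-r_j(s')$ is affine and nonnegative for $|s'-s|\le\Delta$. Its slope has absolute value at least $1/D^2$, so its value at $s$ is at least $\Delta/D^2$. Hence the coordinate $(j,k)$ of $g^*$ has absolute value at most $2^{e_{jk}+kr_j(s)-s}\le\zeta$. The coordinate $(j,0)$ equals $2^{-s}$, which is at most $\zeta$ because $0\in\Sigma$. By (3.2), the coordinate $(j,k_j)$ is a number $\lambda_j$ with $1/2<|\lambda_j|\le1$.

We take $B$ so large that $D\zeta<1/2$. For $j\ge1$, the polynomial $g_j^*$ is nonnegative on $\Re$. Evaluation at $\tau=\pm1$ shows that $k_j$ is even and $\lambda_j>1/2$. For $j=0$, we have $k_0=1$ and $\lambda_0>1/2$.

Next, define

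$$
\varphi(g):=\sum_{j=0}^Jw_jg_j^{[s]}(0)=2^{-s}\sum_{j=0}^J\mu_jg_j(t_j).
$$

If $g\in L$ is given by $z=(y,y_0)$, its coordinate $(0,1)$ is $\lambda_0y_0$. Thus $|y_0|\le2\|g\|_s$, and (3.1) yields

$$
|\varphi(g)|\le4(J+1)\zeta\|g\|_s\quad(\forall g\in L).\tag{3.3}
$$

We may assume $\|\eta\|_\infty=1$. Put $Z:=Z_\eta$ and $\varepsilon:=\operatorname{def}_s(Z)$. We have $\|Z\|_s\le D$ and $\|g^*\|_s\le\sqrt{\dim\mathcal V}$. For $r\ge0$,

$$
\mathrm{dist}_s(Z^{r+1}g^*,L)\le\varepsilon\|Z^rg^*\|_s+D\,\mathrm{dist}_s(Z^rg^*,L).
$$

Since $g^*\in L$, induction gives $\mathrm{dist}_s(Z^rg^*,L)\le rD^{r-1}\varepsilon\|g^*\|_s$. On the other hand,

$$
\varphi(Z^rg^*)=r!\sum_jw_j\eta_j^r\cdot\big(\text{coordinate }(j,r)\text{ of }g^*\big).
$$

We combine these two statements with (3.3) and the description of $g^*$. For some $B_0=N^{O(1)}$ and all $1\le r\le D$, we obtain

$$
\Big|\sum_{j:\,k_j=r}w_j\lambda_j\eta_j^r\Big|\le2^{B_0}(\varepsilon+\zeta).\tag{3.4}
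$$

Choose $j$ with $|\eta_j|=1$, and let $r:=k_j$. If $j=0$, the sum has only one term. Otherwise $r$ is even and all terms are nonnegative. In both cases, the left-hand side of (3.4) is at least $1/4$. If $B\ge D^2(B_0+3)$, then $2^{B_0}\zeta\le1/8$, and therefore $\varepsilon\ge2^{-B_0-3}\ge2^{-B}$. ∎

We call $\alpha$ *$s$-accurate* if $|\alpha_j-t_j|\le\hat\rho_j(s)$ for all $j$. The next lemma shows that Step 2 gains a number of digits proportional to $\Delta(s)$.

**Lemma 3.3** *There is $B_1=N^{O(1)}$ with $B_1\ge4D^2$ such that the following holds. Let $s\ge0$ be an integer with $\Delta(s)\ge B_1$, and let $\alpha$ be $s$-accurate. Then the minimizer $\beta$ in Step 2 is unique, and it is $(s-\lfloor\Delta(s)/(2D^2)\rfloor)$-accurate.*

**Proof.** We have $|\alpha_j-t_j|\le\rho_j$, $\rho_j/2<\hat\rho_j\le\rho_j$ and $|\hat\mu_jc_{j0}-1|\le\delta_0$. Hence the norm used in Step 2 agrees with $2^s\|\cdot\|_s$ up to a factor $2^{O(D)}$. The objective of Step 2 therefore agrees with $\operatorname{def}_s(G_\beta)$ up to a factor $2^{O(D)}\sqrt{n+1}$.

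Comparing a minimizer $\beta$ with $\mathbf t$, we obtain $\operatorname{def}_s(G_\beta)\le2^{B'}\operatorname{def}_s(G_{\mathbf t})$ for some $B'=N^{O(1)}$. Now

$$
G_{\mathbf t}-G_\beta=Z_\eta,\qquad\eta_j=\frac{\beta_j-t_j}{k_j\rho_j(s)} .
$$

Let $B_1\ge B$. By Lemma 3.2, the least-squares problem has an injective linear part, so its minimizer is unique. Lemmas 3.1 and 3.2 give

$$
|\beta_j-t_j|\le D^2\,2^B(1+2^{B'})\,2^{-\Delta(s)/D^2}\rho_j(s).
$$

For sufficiently large $B_1$, the right-hand side is at most $2^{-\Delta(s)/(2D^2)}\hat\rho_j(s)$. Finally, $\hat\rho_j(s-l)\ge2^{-l}\hat\rho_j(s)$ for every integer $l\ge0$. ∎

These lemmas lead to the main theorem of this section. The length of the code does not depend on how $H$ was computed, which is essential in Section 4.

**Theorem 3.1** *Suppose that Assumption A holds and that $\kappa$ and $1/\kappa$ are moderately bounded. Given the data, $\kappa$, and a $\kappa$-multiplier $H$ with $\delta(H)\le\delta_0$, a cheap procedure produces a code of length $(N+\log R)^{O(1)}$. On this code, Algorithm 3.1 returns a $\kappa$-multiplier $H'$ with $\delta(H')\le1/2$.*

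**Proof.** The procedure first computes $Q$, $y^*$ and the polynomials $\pi_i$. By (F1), it can compare each $t_j$ and each $|c_{jk}|/c_{j0}$ with any computed number, and likewise each $c_{j0}$. It therefore finds the header by binary search, and it can test $s$-accuracy exactly.

The procedure then runs Algorithm 3.1 and writes the instructions as it goes. It keeps $\alpha$ $s$-accurate, which holds initially, and it stops at level $-B_2$, where $B_2$ is fixed below. At level $s$, it computes the minimizer $\beta$ of Step 2 and proceeds as follows.

* If $\beta$ is unique and is $s'$-accurate for some integer $s'\in[-B_2,s-1]$, it finds the least such $s'$ by binary search and writes the instruction $s'$.
* Otherwise, it writes signs $q_j$ with $q_j(t_j-\alpha_j)\ge0$. This bisection leaves errors of at most $\hat\rho_j(s)/2\le\hat\rho_j(s-1)$.

We count the instructions. Each one lowers $s$, so at most $B_2$ are written at levels $s\le0$. Consider the positive levels in one of the intervals into which $\Sigma$ divides $\Re$. At most $2B_1+2$ instructions are written there at levels with $\Delta(s)<B_1$.

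At any other level, Lemma 3.3 shows that $s$ decreases by at least $\Delta(s)/(4D^2)$. If the upper endpoint of the interval is the nearer one, the distance to it grows by a factor of at least $1+1/(4D^2)$. If the lower endpoint is nearer, the distance to it shrinks by a factor of at most $1-1/(4D^2)$. Since $B_1\le\Delta(s)\le s_0$, there are $O(D^2\log s_0)$ such instructions in the interval. As $|\Sigma|=N^{O(1)}$, the code has the stated length and the procedure is cheap.

It remains to examine Step 3. For $j\ge1$ and all $k$, we have $|c_{jk}|\rho_j(0)^k\le c_{j0}$. Hence the vector polynomial

$$
\tau\mapsto c_{j0}^{-1/2}Q_{i(j)}^{1/2}\,v_j(t_j+\rho_j(0)\tau)
$$

has norm at most $\sqrt{D+1}$ on $[-1,1]$. By Markov's inequality, its derivative has norm at most $d^2\sqrt{D+1}$ there. At the last level, $|\alpha_j-t_j|\le2^{-B_2/D}\rho_j(0)$. We choose $B_2$ so that $2^{-B_2/D}d^2\sqrt{D+1}\le\delta_0$. Then the vectors

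$$
\sqrt{\hat\mu_j}\,Q_{i(j)}^{1/2}v_j(\alpha_j)\quad\text{and}\quad\sqrt{\mu_j}\,Q_{i(j)}^{1/2}v_j(t_j)
$$

have norm $O(1)$ and differ by $O(\delta_0)$.

Write $\|A\|_Q:=\|Q^{1/2}AQ^{1/2}\|_F$. By (2.4), $\|W-H\|_Q=O(J\delta_0)$. Also $\|H-Q^{-1}\|_Q=\delta(H)$. For large $C$, both quantities are at most $1/20$. Thus the eigenvalues of $Q^{1/2}WQ^{1/2}$ lie in $[0.9,1.1]$. Since $H$ is a candidate in Step 3,

$$
\|H'-W\|_Q\le\frac{1.1}{0.9}\,\|H-W\|_Q<\frac1{10}.
$$

Therefore $\|H'-Q^{-1}\|_Q\le1/5$. It follows that $H'\succ0$ and $\delta(H')\le1/5$. ∎

## 4 Complexity results

By Theorem 3.1, path following can be viewed as a walk on short bit strings. The walk may take on the order of $R$ steps or more. The next lemma shows that a computation tree can skip almost all of them.

**Lemma 4.1** *Let $\Omega\subseteq\Re^N$ be a set of inputs. Suppose that there are at most $2^S$ states, each with a rank in $\{0,\dots,\ell^*\}$. Each state has a test and a successor procedure, both trees of depth at most $S$. Assume the following.*

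(i) *Some state passes its test on every input in $\Omega$.*

(ii) *If a state of rank less than $\ell^*$ passes on an input in $\Omega$, its successor procedure returns a state of larger rank that passes on the same input.*

*Then a tree of depth $O(NS^2)$ finds, for every input in $\Omega$, a passing state of rank $\ell^*$.*

**Proof.** The *signature* of an input is the set of states that pass on it. The tests have $2^{O(S)}$ nodes in total. Each node computes a rational function whose numerator and denominator have degree at most $2^S$. By (F3), there are at most $2^{O(NS)}$ signatures.

We maintain a set $\mathcal S$ of signatures that contains the signature of the actual input. Initially it consists of all signatures of inputs in $\Omega$. Among the states that belong to more than half of the members of $\mathcal S$, choose one of largest rank. Such a state exists by (i). Run its test.

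* If it fails, keep only the signatures that do not contain it.
* If it passes and has rank $\ell^*$, stop.
* Otherwise, run its successor procedure and keep only the signatures that contain the returned state. That state has larger rank, so it belongs to at most half of the members of $\mathcal S$.

Each round that does not stop reduces $|\mathcal S|$ by at least half, and $\mathcal S$ never becomes empty. Hence there are $O(NS)$ rounds, each of depth at most $2S$. ∎

The choice of the state in this proof involves only the finite set $\mathcal S$, and no operation on the data. It is the only nonuniform part of our construction.

In the next lemma, a constraint of (2.1) is said to hold at $\infty$ if its coefficient of $t^{2d}$ is nonnegative.

**Lemma 4.2** *Under Assumption A, a tree of depth $(N+\log R)^{O(1)}$ returns a feasible point $y^*$ of (2.1) and, for each constraint, at most $d+1$ points of $\Re\cup\{\infty\}$, with the following property. If $y\in[-1,1]^n$ satisfies each constraint at its returned points, then $f^\top y\ge f^\top y^*-2^{-R}$.*

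*Such an output can also be obtained by a cheap procedure that receives an additional bit string of length $(N+\log R)^{O(1)}$. This procedure either rejects the string or returns a correct output, and for every input it accepts some string.*

**Proof.** Put

$$
\kappa_\ell:=2^{-R-1}n^{-1}\big(1+1/(10J)\big)^\ell ,
$$

and let $\ell^*$ be the least integer with $\kappa_{\ell^*}\ge(2J+1)2^R$. It is moderate. A state of rank $\ell\in\{1,\dots,\ell^*\}$ is a pair consisting of $\ell$ and a code within the length bound of Theorem 3.1. It passes if Algorithm 3.1 returns a $\kappa_\ell$-multiplier $H$ with $\delta(H)\le1/2$.

There is one state of rank $0$, and it always passes. Its matrix has all blocks equal to $H^\circ$, except that the blocks of the pair $\pm y_ku$ are multiplied by $1\pm\kappa_0f_k/(2d+2)$. Since the $h_i$ come in opposite pairs and $H^\circ(u)=d+1$, this matrix is a $\kappa_0$-multiplier. Comparison with $Q^\circ$ gives $\delta\le\kappa_0\|f\|\le1/2$.

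The successor procedure multiplies the current multiplier by $1+1/(10J)$. By Lemma 2.1(b), the result has $\delta\le0.65$. Then $O(\log J)$ applications of Lemma 2.1(a) give $\delta\le\delta_0$. Theorem 3.1 now produces a passing state of the next rank. All these procedures are cheap, so Lemma 4.1 applies with $S=(N+\log R)^{O(1)}$. In particular, a passing state of rank $\ell^*$ exists for every input.

Given any such state, compute its multiplier $H$, the minimizer $Q$, and the feasible point $y^*$. Approximate the finite nodes of $H$ by real numbers using (F2). The weights $\mu_j$ and the nodes are moderately bounded by Lemma 2.2. Hence a moderate number of correct binary places ensures the following: every $y\in[-1,1]^n$ that satisfies the constraints at the returned points has

$$
\langle H,Q^\circ\rangle+\kappa_{\ell^*}f^\top y=\sum_{j=1}^J\mu_jP_j((y,1);t_j)\ge-1 .
$$

By (2.3), $\langle H,Q^\circ\rangle+\kappa_{\ell^*}f^\top y^*=\langle H,Q\rangle\le2J$. Subtraction gives the required inequality. For the last statement, take the state as the additional bit string. ∎

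We return to LSSIP (1.1) and its original notation. For a bound $M$ and a tuple $E=(E_1,\dots,E_m)$ of subsets of $[-1,1]$, define

$$
V(E):=\inf\{c^\top x\mid x\in\mathcal K,\ \|x\|_\infty\le M,\ a_i(t)^\top x\ge b_i(t)\ (\forall t\in E_i,\ \forall i)\},
$$

with $\inf\emptyset=+\infty$. For finite $E$, this is the value of a subproblem of the kind solved by the exchange algorithm. It is a lower bound on the value of (1.1) restricted to $\|x\|_\infty\le M$.

**Theorem 4.1** *Fix the cone $\mathcal K$, the numbers $m$ and $d$, and powers of two $M\ge2$ and $\gamma\le1/2$. There is an algebraic computation tree of depth*

$$
\big(N+\log\log(M/\gamma)\big)^{O(1)}
$$

*with the following property. On every instance of (1.1) whose coefficients have absolute value at most $M$, it returns sets $E_i\subset[-1,1]$ with $|E_i|\le d+1$ and does one of the following.*

(a) *It reports, correctly, that $V(E)=+\infty$.*

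(b) *It returns $\hat x\in\mathcal K$ such that $\|\hat x\|_\infty\le M+\gamma$, $\ c^\top\hat x\le V(E)+\gamma$, and*

$$
a_i(t)^\top\hat x-b_i(t)\ge-\gamma\quad(\forall t\in[-1,1],\ i=1,\dots,m).
$$

*The tree may depend nonuniformly on the fixed parameters. A uniform procedure obtains such an output within the same bound when given an additional bit string of polynomial length, in the sense of Lemma 4.2.*

**Proof.** Let $R:=\log_2(M/\gamma)$. We reduce (1.1) to (2.1), writing $\sigma$ for the index of (2.1).

In each semi-infinite constraint, substitute $t=2\sigma/(1+\sigma^2)$ and multiply by $u(\sigma)$. This substitution maps $\Re\cup\{\infty\}$ onto $[-1,1]$.

For each cone block $(x_1,\dots,x_k)$, introduce variables $\xi_2,\dots,\xi_k$ and the constraints

$$
x_1\sigma^2+2x_l\sigma+\xi_l\ge0\quad(\forall\sigma\in\Re,\ l=2,\dots,k),\qquad x_1-\sum_l\xi_l\ge0.\tag{4.1}
$$

A block in $\mathcal K^k$ with $x_1\le M$ satisfies (4.1) with $\xi_l=x_l^2/x_1\in[0,M]$, where we take $\xi_l=0$ if $x_1=0$. Conversely, suppose that (4.1) holds up to errors $\eta(1+\sigma^2)$ and $\eta$, respectively. Then $x_1+\eta\ge0$ and $x_l^2\le(x_1+\eta)(\xi_l+\eta)$. Summation shows that the block belongs to $\mathcal K^k$ after $n\eta$ is added to $x_1$.

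Multiply the constraints (4.1) by $(1+\sigma^2)^{d-1}$ and $u(\sigma)$, respectively, and put $\bar y:=(x,\xi)/M$. All constraints now have the form $q_i(\bar y;\sigma)\ge0$, with $q_i$ affine in $\bar y$ and of degree at most $2d$ in $\sigma$. Choose a moderately bounded power of two $\Gamma\ge1$ such that $|q_i|\le\Gamma u$ and $|c^\top x|\le\Gamma$ whenever $\|\bar y\|_\infty\le1$. With one more variable $\vartheta$, put $y:=(\bar y,\vartheta)$ and

$$
h_i(y):=\frac{q_i(\bar y)-q_i(0)+\vartheta\,(\Gamma u-q_i(0))}\Gamma .
$$

Then $h_i$ is linear in $y$, and

$$
\Gamma(u+h_i)=q_i(\bar y)+(1+\vartheta)(\Gamma u-q_i(0)).\tag{4.2}
$$

Form (2.1) from the pairs $\pm h_i$ and $\pm y_ku$, with objective $c^\top x+\Lambda\vartheta$. The moderately bounded power of two $\Lambda$ is chosen below. Assumption A holds with a moderate range parameter, which we take large enough that Lemma 4.2 has accuracy $\gamma/2$.

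Let $(\bar y^*,\vartheta^*)$ be the returned point, and let $x^*$ be its $x$-part. Let $E_i$ consist of the images in $[-1,1]$ of the points returned for $u+h_i\ge0$, where $q_i$ comes from the $i$-th semi-infinite constraint.

Any $x$ that is feasible in the definition of $V(E)$ extends to a point $(\bar y,-1)$ of the unit cube. By (4.2), this point satisfies the constraints $u+h_i\ge0$ at the returned points. It satisfies all constraints $u-h_i\ge0$ because $|q_i|\le\Gamma u$. Lemma 4.2 therefore gives

$$
c^\top x^*+\Lambda(1+\vartheta^*)\le V(E)+\gamma/2.\tag{4.3}
$$

If $\Lambda(1+\vartheta^*)>3\Gamma$, then (4.3) forces $V(E)=+\infty$, and we report (a). Otherwise, (4.2) gives $q_i(\bar y^*)\ge-\eta u$ for all $i$, where $\eta:=6\Gamma^2/\Lambda$. Add $n\eta$ to the first component of each cone block of $x^*$, and call the result $\hat x$. Then $\hat x\in\mathcal K$. The objective and the constraints change by at most a moderately bounded multiple of $\eta$, with a factor independent of $\Lambda$. Since $1+\vartheta^*\ge0$, statement (b) follows from (4.3) for a sufficiently large, moderately bounded $\Lambda$. ∎

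The next theorem concerns the original problem, with no bound on $x$ and no tolerance. It also covers the question whether a feasible point attains a given integer objective value, since that condition is one more constraint.

**Theorem 4.2** *Suppose that the coefficients of (1.1) are integers of at most $\nu$ bits, listed densely.*

(a) *Exact feasibility is decided by an algebraic computation tree of depth $(N+\log\nu)^{O(1)}$.*

(b) *Exact feasibility belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

(c) *If some $x\in\mathcal K$ satisfies all semi-infinite constraints strictly, then a feasible point is computed from the constants $0,1$ by a straight-line program, with divisions, of length $(N+\nu)^{O(1)}$.*

**Proof.** Apply (F4) to the set of numbers $\varrho$ for which a feasible point with $\|x\|_\infty\le\varrho$ exists. We obtain a power of two $M\ge2^\nu$ with $\log_2M\le\nu2^{N^{O(1)}}$ such that every feasible instance has a feasible point with $\|x\|_\infty\le M$.

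Now consider the least $\varepsilon\ge0$ for which some $x\in\mathcal K$ with $\|x\|_\infty\le M+1$ violates the semi-infinite constraints by at most $\varepsilon$. It exists by compactness, and it is positive if the instance is infeasible. By (F4) again, it then exceeds a power of two $\gamma$ with $\log_2(1/\gamma)\le\nu2^{N^{O(1)}}$.

With these parameters, outcome (a) of Theorem 4.1 implies infeasibility and outcome (b) implies feasibility. Moreover, $\log\log(M/\gamma)\le N^{O(1)}+O(\log\nu)$. This proves (a).

For (b), guess the additional bit string and run the uniform procedure of Theorem 4.1. Store every number as a straight-line program, and answer each comparison with the PosSLP oracle. Some guess is accepted, and every accepted guess gives the correct answer, whether that answer is yes or no.

For (c), consider the numbers $\varrho\ge1$ for which some $x\in\mathcal K$ with $\|x\|_\infty\le\varrho$ satisfies all semi-infinite constraints with margin $1/\varrho$. By (F4), this set contains a power of two $M\ge2^{\nu+1}$ with $\log_2M\le\nu2^{N^{O(1)}}$. Put $\gamma:=1/M$, replace each $b_i$ by $b_i+\gamma$, and apply Theorem 4.1. Outcome (a) is impossible, so the returned point is feasible for the original problem. The operations along the branch taken, preceded by a computation of the data, form the required program. ∎

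**Remark** A dependence on $\log\log(1/\gamma)$ cannot be avoided in Theorem 4.1. Consider minimizing $x_1$ subject to $x\in\mathcal K^3$, $x_2\ge1$ and $x_3\ge1$. The output must approximate $\sqrt2$ within $O(\gamma)$. A branch of length $T$ produces only rationals with denominators at most $2^{2^T}$, and $|\sqrt2-p/q|\ge1/(4q^2)$ for all integers $p$ and $q\ge1$. Hence $T\ge\log_2\log_2(1/\gamma)-O(1)$.

## 5 Concluding Remarks

For LSSIPs with univariate polynomial data, short codes can serve some of the purposes that bases serve in linear programming. A code determines a nearly central primal-dual pair through linear algebra, its validity can be checked, and it can be updated to a better code of bounded length. No nondegeneracy is needed, because Lemma 3.2 holds for every order of contact.

Two questions remain open. First, we have not found an efficient replacement for the majority choice in Lemma 4.1. The signatures can be listed by real quantifier elimination, so the trees are computable, but this is far too slow for practical use. An efficient rule would turn Theorem 4.1 into a uniform algorithm and would place exact feasibility in $\mathrm P^{\mathrm{PosSLP}}$.

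Second, Section 3 uses the fact that a neighborhood of a real index is described by a single radius. For multidimensional index sets, the shape of the neighborhood is also unknown, and our argument does not recover it. Lemma 4.1 has no such restriction. An analogue of Theorem 3.1 is therefore what is missing for an extension to general semidefinite programs.
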